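\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ejem}[teo]{Example}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\bA}{\bm A}
\newcommand{\bS}{\bm S}
\newcommand{\bM}{\bm M}
\newcommand{\id}{\textnormal{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
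\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}

\title[Optimal complexity of composite monotone inclusions]{The optimal complexity of composite monotone inclusions for every linear operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every bounded linear operator $L$ between real Hilbert spaces, we determine up to absolute constants how many resolvent evaluations a deterministic method needs to solve $0\in Ax+L^*BLx$ with Kuhn-Tucker residual $\eps$, for all maximally monotone $A$ and $B$ having a Kuhn-Tucker point in the unit ball. The answer is the infimum of $\|K\|/\eps+\ln\det T$ over the factorizations $L=KT$ with $T\succeq\id$. Thus the explicit factor of Split-ADMM costs its norm, and the implicit factor costs its log-determinant, paid only once. The bound is attained by an algorithm which activates $L$ explicitly and knows nothing about its spectrum, whereas the lower bound holds even if $L$ is completely known. As a consequence, the classical rate $O(1/N)$ can be improved if and only if $L$ is compact. If the singular values of $L$ decay like $k^{-\alpha}$, the optimal rate is $N^{-1-\alpha}$, both for monotone inclusions and for convex optimization, with no smoothness, strong monotonicity, or error bound.
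\end{abstract}

\maketitle

\section{Introduction}
This paper determines how much work is needed to solve the following primal-dual inclusion when its linear operator is prescribed.

\begin{pro}\label{prob}
Let $L\colon\H\to\G$ be a non-zero bounded linear operator between real Hilbert spaces, set $\K=\H\oplus\G$, and let $\BB$ be the closed unit ball of $\K$. Given maximally monotone operators $A\colon\H\to2^\H$ and $B\colon\G\to2^\G$, set
\begin{equation}
\bA\colon(x,u)\mapsto Ax\times B^{-1}u,\qquad
\bS\colon(x,u)\mapsto(L^*u,-Lx),\qquad \bM=\bA+\bS,
\end{equation}
and suppose that $\bM$ has a zero in $\BB$. Given $\eps>0$,
\begin{equation}\label{e:res}
\text{find}\quad w\in\K\quad\text{such that}\quad\dist(0,\bM w)\le\eps.
\end{equation}
\end{pro}

The operator $\bM$ is maximally monotone and its zeros are the Kuhn-Tucker points of the inclusion $0\in Ax+L^*BLx$ \cite{skew}. When $A=\partial f$ and $B=\partial g$, they are the primal-dual solutions to
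\begin{equation}\label{e:opt}
\min_{x\in\H}\big(f(x)+g(Lx)\big).
\end{equation}
The unit ball is only a normalization. If a zero lies within distance $R$ of $w_0$, one replaces $\bM$ by $R^{-1}\bM(w_0+R\,\cdot)$ and $\eps$ by $\eps/R$, which does not change $L$.

Primal-dual splittings \cite{skew,cp,condat,vu} activate $L$ explicitly, and their step-sizes are limited by $\|L\|$. With Halpern-type acceleration \cite{kim,lieder} they solve \eqref{e:res} in $O(\|L\|/\eps)$ iterations. This order is regarded as optimal in view of the lower bounds in \cite{ouyang,park,woodworth}, but those results do not concern a prescribed $L$. ADMM activates $L$ implicitly and has no step-size restriction, at the price of sub-iterations. Brice\~no-Arias and Rold\'an \cite{BR} interpolate between the two approaches. From their Split-Douglas-Rachford algorithm they derive Split-ADMM, which factorizes $L=KT$ and activates $K$ explicitly and $T$ implicitly. In their experiments, a factorization built from the singular value decomposition can be much faster than either extreme. This raises a question: when all sub-iterations are counted, how much can be gained from the structure of $L$?

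We answer it for every $L$. A \emph{method with $N$ evaluations} is a deterministic rule which makes $N$ successive queries of the form $J_{\gamma A}x$ or $J_{\gamma B^{-1}}u$ and then returns a point of $\K$. Each query, including its step-size $\gamma>0$, and the output may depend arbitrarily on $L$, $\eps$, and the previous answers. Let $\mathsf N_L(\eps)$ be the least $N$ for which such a method solves Problem~\ref{prob} for all admissible $A$ and $B$. Let $\F(\H)$ be the set of strongly monotone self-adjoint linear operators on $\H$ which differ from $\id$ by an operator of finite rank, and define
\begin{equation}\label{e:Phi}
\Phi_L(\eps)=\inf\Big\{\frac{\|K\|}{\eps}+\ln\det T~\Big|~L=KT,\ T\in\F(\H),\ T\succeq\id\Big\}.
\end{equation}
Our main result (Theorems~\ref{t:upper} and~\ref{t:lower}) is that, for an absolute constant $C$ and for all $L$ and $\eps$,
\begin{equation}\label{e:main}
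C^{-1}\Phi_L(\eps)-1\le\mathsf N_L(\eps)\le C\big(1+\Phi_L(\eps)\big).
\end{equation}
The choice $T=\id$ gives the classical bound. The infimum is $o(1/\eps)$ for every compact $L$. It is of order $\eps^{-1/2}$ for the integration operator and $\ln^2(1/\eps)$ for a Gaussian blur.

To state the algorithm which attains \eqref{e:main}, we need a notion of center for a polyhedron $P\subset\K$, that is, a finite intersection of closed half-spaces. Given $p\in\K$ and $\rho>0$, set
\begin{equation}\label{e:Psi}
\Psi_{p,\rho}(P)=\inf\Big\{\frac{\|c-p\|^2}{\rho^2}-\ln\det U~\Big|~c\in\K,\ U\in\F(\K),\ U\preceq\id,\ c+\rho U^{\frac12}\BB\subset P\Big\}.
\end{equation}
If $(c,U)$ is a minimizer, we call $c$ a \emph{$(p,\rho)$-center} of $P$. It is found by solving a convex problem on the span of the normals of $P$ (Proposition~\ref{p:cut}).

\begin{algo}\label{alg}
In the setting of Problem~\ref{prob}, fix $t>0$ and define, for $j\in\N$,
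\begin{equation}\label{e:par}
R_j=10^{-j},\quad\mu_j=2^j\eps/8,\quad t_j=2^{j/2}t,\quad\eta_j=\mu_jR_{j+1}^2,\quad\rho_j=\sqrt{\eta_j/(8t_j)}.
\end{equation}
Let $p_0=q_0=0$ and $P_0=Q_0=\K$. At stage $j$, set $D_j=Q_j\cap(p_j+R_j\BB)$ and $P_{j,0}=P_j$, and iterate, for $n=0,1,\ldots$,
\begin{equation}\label{e:alg}
\left\lfloor
\begin{array}{l}
c_{j,n}=\text{a $(p_j,\rho_j)$-center of }P_{j,n}\\[1mm]
w_{j,n}=J_{\bA/(t_j+\mu_j)}\big((t_jc_{j,n}-\bS c_{j,n}+\mu_jq_j)/(t_j+\mu_j)\big)\\[1mm]
\xi_{j,n}=(t_j\id-\bS)(c_{j,n}-w_{j,n})\\[1mm]
P_{j,n+1}=\menge{v\in P_{j,n}}{\scal{\xi_{j,n}}{v-c_{j,n}}\le0}.
\end{array}
\right.
\end{equation}
Stop and return $w_{j,n}$ as soon as $\|\xi_{j,n}-\mu_j(w_{j,n}-q_j)\|\le\eps$ and $\|w_{j,n}\|\le3$. The stage ends at the first $n=n_j$ for which some probability vector $(\lambda_i)_{0\le i\le n}$ satisfies
\begin{equation}\label{e:cert}
(\forall v\in D_j)\quad\sum_{i=0}^n\lambda_i\scal{\xi_{j,i}}{w_{j,i}-v}\le\eta_j.
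\end{equation}
Then set $p_{j+1}=\sum_i\lambda_iw_{j,i}$, $q_{j+1}=(q_j+p_{j+1})/2$, and
\begin{equation}\label{e:PQ}
\begin{aligned}
P_{j+1}&=\menge{v\in P_j}{(\forall i<n_j)\ \scal{\xi_{j,i}}{v-c_{j,i}}\le3\eta_j/4},\\
Q_{j+1}&=\menge{v\in Q_j}{(\forall i<n_j)\ \scal{\xi_{j,i}}{v-w_{j,i}}\le\eta_j/2}.
\end{aligned}
\end{equation}
\end{algo}

An iteration evaluates one resolvent of $A$ and one of $B^{-1}$, and applies $L$ and $L^*$ twice each. The step-size may be far larger than $1/\|L\|$. No factorization of $L$ is computed: it appears only in the analysis, and $t$ is found by doubling.

Several ingredients are borrowed. The resolvent step is that of \cite{skew,tseng}, and the use of half-spaces built from points of the graph goes back to projective splitting \cite{ACS,ES}. The center \eqref{e:Psi} is a dimension-free variant of the one in the method of inscribed ellipsoids \cite{khach,TKE}. The test \eqref{e:cert} is an accuracy certificate in the sense of \cite{NOR}, and the stages follow the recursive regularization of \cite{allenzhu,chenluo}. What is new is that the cuts never exclude a certain ellipsoid whose shape is given by the inverse of the implicit factor $T$. Together with the transfer of cuts between stages in \eqref{e:PQ}, this makes the two costs in \eqref{e:Phi} add instead of multiply. For the lower bound we modify the resisting oracle of \cite{NY} by a skew tie-breaking rule, so that it resists resolvent queries with arbitrary step-sizes.

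To our knowledge, the closest earlier result is due to Karmarkar, O'Carroll, and Sidford \cite[Theorem~1.5]{KOS}. They bound the number of matrix-vector products for composite games by Schatten norms of the matrix. There the nonlinear part is known explicitly, and the subproblems coupling it with a low-rank matrix are not counted. Further comparisons are given in Remarks~\ref{r:upper} and~\ref{r:final}.

Section~\ref{s:prel} contains the notation and two results on linear operators and centers. Section~\ref{s:upper} analyzes Algorithm~\ref{alg}, and Section~\ref{s:lower} proves the lower bounds. Section~\ref{s:ex} derives explicit rates.

\section{Notations and Preliminaries}\label{s:prel}
We follow the notation of \cite{BC}. In particular, $J_A=(\id+A)^{-1}$ is the resolvent of $A$ and $N_C$ is the normal cone to $C$. For self-adjoint operators, $U\succeq V$ means that $U-V$ is monotone. We write $\|x\|_U^2=\scal{x}{Ux}$ and $|L|=(L^*L)^{1/2}$, and expressions such as $\min\{\id,U\}$ are defined by functional calculus. The determinant of $U\in\F(\K)$ is the product of its eigenvalues different from $1$. If $U\in\F(\K)$, $U\preceq\id$, and $U_F$ is the compression of $U$ to a finite-dimensional subspace $F$, then eigenvalue interlacing gives
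\begin{equation}\label{e:compr}
\det U_F\ge\det U.
\end{equation}

The singular values of $L$ are
\[
s_k=\sup_{\dim V=k}\ \min_{x\in V,\,\|x\|=1}\|Lx\|,
\]
with $s_k=0$ if $k>\dim\H$. With $\ln^+=\max\{\ln,0\}$, we set, for $t>0$,
\begin{equation}
r(t)=\#\menge{k}{s_k>t}\qquad\text{and}\qquad H(t)=\sum_{k\ge1}\ln^+\frac{s_k}{t}=\int_t^{+\infty}\frac{r(s)}{s}\,ds.
\end{equation}
By the min-max principle, $r(t)$ is the dimension of the spectral subspace of $|L|$ associated with $\left]t,+\infty\right[$. If it is finite, the eigenvalues of $|L|$ on this subspace are $s_1,\ldots,s_{r(t)}$. Note that $H(t)<+\infty$ implies $r(t')<+\infty$ for every $t'>t$.

\begin{prop}\label{p:lin}
For $t>0$, set $X_t=(\max\{\id,|\bS|/t\})^{-1}$. Then:
\begin{enumerate}
\item\label{p:lin1} $\Phi_L(\eps)=\inf_{t>0}\big(t/\eps+H(t)\big)$.
\item\label{p:lin2} $\|X_t(t\,\id-\bS)\|\le\sqrt2\,t$.
\item\label{p:lin3} If $0<\rho'\le\rho$ and $0<\rho't'\le\rho t$, then $\rho'\|X_{t'}\xi\|\le\rho\|X_t\xi\|$ for every $\xi\in\K$.
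\item\label{p:lin4} If $r(t)<+\infty$, then $\id-X_t$ has rank $2r(t)$ and $-\ln\det X_t^2=4H(t)$.
\end{enumerate}
\end{prop}

\begin{proof}
\ref{p:lin1}: If $L=KT$ as in \eqref{e:Phi}, then $s_k$ is at most $\|K\|$ times the $k$th singular value of $T$. Hence $H(\|K\|)\le\ln\det T$. Conversely, if $H(t)<+\infty$ and $t'>t$, then $T=\max\{\id,|L|/t'\}$ and $K=LT^{-1}$ satisfy $\|K\|\le t'$ and $\ln\det T=H(t')\le H(t)$.

\ref{p:lin2}: The operator $\bS$ is skew and commutes with $X_t$. Therefore,
\[
\|X_t(t\,\id-\bS)d\|^2=t^2\|X_td\|^2+\|\bS X_td\|^2\le2t^2\|d\|^2.
\]

\ref{p:lin3}: The operator $\rho X_t$ is the function $s\mapsto\min\{\rho,\rho t/s\}$ of $|\bS|$.

\ref{p:lin4}: We have $|\bS|=|L|\oplus|L^*|$, and the two summands are unitarily equivalent on the orthogonal complements of their kernels.
\end{proof}

The next result shows that a cut through the center increases \eqref{e:Psi} by an absolute constant. Its proof adapts the comparison of two ellipsoids with their means used in \cite{khach,TKE}.

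\begin{prop}\label{p:cut}
Let $P\subset\K$ be a polyhedron with non-empty interior, let $p\in\K$, and let $\rho>0$. Then:
\begin{enumerate}
\item\label{p:cut1} The infimum in \eqref{e:Psi} is finite and attained.
\item\label{p:cut2} If $c$ is a $(p,\rho)$-center of $P$, $\xi\ne0$, and $P'=\menge{v\in P}{\scal{\xi}{v-c}\le0}$, then
\[
\Psi_{p,\rho}(P')\ge\Psi_{p,\rho}(P)+1/5.
\]
\end{enumerate}
\end{prop}

\begin{proof}
We may assume that $p=0$ and $\rho=1$. Write $\Psi=\Psi_{0,1}(P)$. If $P$ is defined by the inequalities $\scal{g_i}{\cdot}\le\beta_i$, the inclusion in \eqref{e:Psi} reads
\begin{equation}\label{e:feas}
(\forall i)\quad\scal{g_i}{c}+\|g_i\|_U\le\beta_i.
\end{equation}

\ref{p:cut1}: Let $F$ be the span of the vectors $g_i$. Replacing $c$ by its projection onto $F$ and $U$ by $U_F\oplus\id_{F^\perp}$ preserves \eqref{e:feas}, and by \eqref{e:compr} it does not increase the objective. The resulting problem is finite-dimensional and convex in $(c,U_F^{1/2})$. It is feasible since $P$ has an interior point, and its sublevel sets are compact.

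\ref{p:cut2}: Let $(c,U)$ be optimal for $P$, and let $(c',U')$ be feasible for $P'$, with value $\Psi+\delta$. Set
\[
\bar c=\frac{c+c'}2,\quad b=\frac{c'-c}2,\quad X=U^{\frac12},\quad Y=(X^{-1}U'X^{-1})^{\frac12},\quad V=XYX,
\]
and let $\lambda>0$ be the smallest eigenvalue of $Y$. Since $\|g\|_U=\|Xg\|$ and $\|g\|_{U'}=\|YXg\|$,
\begin{equation}\label{e:gm}
(\forall g\in\K)\quad\|g\|_V^2\le\|g\|_U\|g\|_{U'}\quad\text{and}\quad\lambda\|g\|_V^2\le\|g\|_{U'}^2.
\end{equation}
In particular, $V\preceq\id$. Since $(\det V)^2=\det U\det U'$, we also have
\begin{equation}\label{e:mid}
\|\bar c\|^2-\ln\det V=\Psi+\delta/2-\|b\|^2.
\end{equation}
We compare $(c,U)$ with two other feasible pairs for $P$.

First, $U_1=X(\id+Y)^2X/4$ satisfies $\|\cdot\|_{U_1}\le(\|\cdot\|_U+\|\cdot\|_{U'})/2$, so $(\bar c,U_1)$ is feasible for $P$. The ratio $\det U_1/\det V$ is the product of the numbers $(1+y)^2/(4y)\ge1$ over the eigenvalues $y$ of $Y$. Hence optimality and \eqref{e:mid} yield
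\begin{equation}\label{e:d1}
\delta\ge2\ln\frac{(1+\lambda)^2}{4\lambda}.
\end{equation}

Second, set $V_2=V+\scal{b}{\cdot}b$ and $U_2=\min\{\id,V_2\}$. By \eqref{e:feas} and \eqref{e:gm},
\[
(\beta_i-\scal{g_i}{\bar c})^2=(\beta_i-\scal{g_i}{c})(\beta_i-\scal{g_i}{c'})+\scal{g_i}{b}^2\ge\|g_i\|_{V_2}^2\ge\|g_i\|_{U_2}^2,
\]
so $(\bar c,U_2)$ is feasible for $P$. At most one eigenvalue of $V_2$ exceeds $1$, and it is at most $1+\|b\|^2$. Thus
\[
\ln\det U_2\ge\ln\det V_2-\|b\|^2=\ln\det V+\ln(1+\|b\|_{V^{-1}}^2)-\|b\|^2.
\]
The new constraint and \eqref{e:gm} give
\[
\sqrt\lambda\,\|\xi\|_V\le\|\xi\|_{U'}\le-2\scal{\xi}{b}\le2\|\xi\|_V\|b\|_{V^{-1}},
\]
so that $\|b\|^2_{V^{-1}}\ge\lambda/4$. Optimality and \eqref{e:mid} now yield
\begin{equation}\label{e:d2}
\delta\ge2\ln(1+\lambda/4).
\end{equation}
Using \eqref{e:d1} if $\lambda\le1/2$ and \eqref{e:d2} otherwise, we obtain $\delta\ge2\ln(9/8)>1/5$.
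\end{proof}

\section{Complexity of Algorithm~\ref{alg}}\label{s:upper}
In the two propositions below, the algorithm is run without its stopping test. Set
\[
\bM_j=\bM+\mu_j(\id-q_j).
\]
This operator is maximally monotone and $\mu_j$-strongly monotone, and we denote its unique zero by $z_j$. The updates give
\begin{equation}\label{e:basic}
\bM_{j+1}=\bM_j+\mu_j(\id-p_{j+1})\qquad\text{and}\qquad\xi_{j,n}\in\bM_jw_{j,n}.
\end{equation}
In particular, a point which passes the stopping test solves \eqref{e:res}.

\begin{prop}\label{p:reg}
If stage $j$ is reached, then:
\begin{enumerate}
\item\label{p:reg1} $\|z_j-p_j\|\le R_j$. If $j\ge1$, then also $\|p_j-z_{j-1}\|\le R_j$ and $\|z_j-z_{j-1}\|\le R_j$.
\item\label{p:reg2} $z_j\in D_j$.
\item\label{p:reg3} $\|z_j\|\le10/9$ and $\mu_j\|z_j-q_j\|\le5\mu_0/4$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $z\in\BB$ be a zero of $\bM$. Since $z_0=J_{\bM/\mu_0}0$, firm nonexpansiveness gives $\|z_0\|^2+\|z_0-z\|^2\le1$. This proves the case $j=0$. Let $j\ge1$ and suppose that the claims hold for smaller indices.

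\ref{p:reg1}: Take $v=z_{j-1}$ in the inequality \eqref{e:cert} which ended stage $j-1$. Strong monotonicity gives $\mu_{j-1}\sum_i\lambda_i\|w_{j-1,i}-z_{j-1}\|^2\le\eta_{j-1}$, whence $\|p_j-z_{j-1}\|\le R_j$. By \eqref{e:basic}, $z_j=J_{\bM_{j-1}/\mu_{j-1}}p_j$. Therefore, $\|z_j-p_j\|^2+\|z_j-z_{j-1}\|^2\le R_j^2$.

\ref{p:reg2}: By \ref{p:reg1}, for every $k\le j$,
\begin{equation}\label{e:zp}
\|z_j-p_k\|\le R_k+\cdots+R_j\le10R_k/9.
\end{equation}
Fix $l<j$ and set $\zeta_l=\sum_{k=l+1}^j\mu_{k-1}(p_k-z_j)$. Then $\zeta_l\in\bM_lz_j$ and $\|\zeta_l\|\le\frac{25}{18}\mu_lR_{l+1}$. The strong monotonicity of $\bM_l$ gives, for $i<n_l$,
\[
\scal{\xi_{l,i}}{z_j-w_{l,i}}\le\|\zeta_l\|\,\|z_j-w_{l,i}\|-\mu_l\|z_j-w_{l,i}\|^2\le\frac{\|\zeta_l\|^2}{4\mu_l}\le\frac{\eta_l}2.
\]
Thus $z_j\in Q_j$.

\ref{p:reg3}: Use \eqref{e:zp} with $k=0$ and the identity $\mu_j(z_j-q_j)=\mu_0z_j-\zeta_0$.
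\end{proof}

We now introduce the ellipsoids which survive the cuts. Set
\begin{equation}\label{e:aj}
E_j=\rho_jX_{t_j}\BB,\qquad\Psi_j=\Psi_{p_j,\rho_j},\qquad a_j=\frac{R_j^2}{\rho_j^2}=\frac{800\,t_j}{\mu_j}=6400\cdot2^{-j/2}\,\frac t\eps.
\end{equation}

\begin{prop}\label{p:wit}
The following hold:
\begin{enumerate}
\item\label{p:wit1} If iteration $n$ of stage $j$ is reached, there exists $v\in D_j$ such that
\begin{equation}\label{e:wit}
v+2E_j\subset\menge{y\in P_j}{(\forall i<n)\ \scal{\xi_{j,i}}{y-c_{j,i}}\le-3\eta_j/4}\subset P_{j,n}.
\end{equation}
In particular, $c_{j,n}$ exists and $\xi_{j,i}\ne0$ for $i<n$.
\item\label{p:wit2} If $r(t)<+\infty$, every stage ends, $\Psi_j(P_j)\le a_j+4H(t_j)$, and
\begin{equation}\label{e:tele}
\Psi_j(P_j)+\frac{n_j}5\le\Psi_{j+1}(P_{j+1})+3a_j+12\,r(t_j).
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
\ref{p:wit1}: There exists $v\in D_j$ such that
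\begin{equation}\label{e:margin}
(\forall i<n)\quad\scal{\xi_{j,i}}{v-w_{j,i}}\le-\eta_j.
\end{equation}
Indeed, $D_j$ is convex, weakly compact, and non-empty by Proposition~\ref{p:reg}. If $n\ge1$, the test \eqref{e:cert} failed at iteration $n-1$, and the minimax theorem provides $v$.

Consider any earlier iteration $(l,i)$, set $d=c_{l,i}-w_{l,i}$, and let $e\in2E_j$. The sequences $(\rho_j)_{j\in\N}$ and $(\rho_jt_j)_{j\in\N}$ decrease. Hence Proposition~\ref{p:lin}\eqref{p:lin2}\&\eqref{p:lin3} yields
\[
\scal{\xi_{l,i}}{e}\le2\rho_l\|X_{t_l}(t_l\id-\bS)d\|\le\sqrt{\eta_lt_l}\,\|d\|\le t_l\|d\|^2+\eta_l/4.
\]
Since $\bS$ is skew, $\scal{\xi_{l,i}}{d}=t_l\|d\|^2$, and therefore
\[
\scal{\xi_{l,i}}{v+e-c_{l,i}}\le\scal{\xi_{l,i}}{v-w_{l,i}}+\eta_l/4.
\]
If $l<j$ and $i<n_l$, the right-hand side is at most $3\eta_l/4$, because $v\in Q_j$. If $l=j$, it is at most $-3\eta_j/4$ by \eqref{e:margin}. This proves \eqref{e:wit}. As $E_j$ is a neighborhood of $0$, the center exists by Proposition~\ref{p:cut}\eqref{p:cut1}.

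\ref{p:wit2}: By \eqref{e:wit}, the pair $(v,X_{t_j}^2)$ is feasible for $\Psi_j(P_{j,n})$. Propositions~\ref{p:cut}\eqref{p:cut2} and~\ref{p:lin}\eqref{p:lin4} give
\begin{equation}\label{e:stage}
\Psi_j(P_j)+n/5\le\Psi_j(P_{j,n})\le a_j+4H(t_j).
\end{equation}
This proves the first two assertions.

Now let $v$ satisfy \eqref{e:wit} for $n=n_j$, and let $(c,U)$ attain $\Psi_{j+1}(P_{j+1})$. By \eqref{e:PQ} and \eqref{e:wit}, the midpoint of a point of $P_{j+1}$ and a point of $v+2E_j$ lies in $P_{j,n_j}$. Thus, with $\tilde c=(c+v)/2$,
\[
\tilde c+\tfrac12\rho_{j+1}U^{\frac12}\BB+E_j\subset P_{j,n_j}.
\]
Set $\kappa=\rho_{j+1}^2/(4\rho_j^2)=\sqrt2/400>e^{-6}$, $V=\kappa U+X_{t_j}^2$, and $\tilde U=\min\{\id,V\}$. For every $g\in\K$,
\[
\rho_j\|g\|_{\tilde U}\le\tfrac12\rho_{j+1}\|g\|_U+\rho_j\|X_{t_j}g\|,
\]
so $(\tilde c,\tilde U)$ is feasible for $\Psi_j(P_{j,n_j})$. Let $F$ be the span of the eigenvectors of $V$ with eigenvalue less than $1$. It intersects $\ker(\id-X_{t_j})$ only at $0$, so $\dim F\le2r(t_j)$. By \eqref{e:compr},
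\[
\det\tilde U=\det V_F\ge\kappa^{\dim F}\det U_F\ge e^{-12r(t_j)}\det U.
\]
Finally, Proposition~\ref{p:reg}\eqref{p:reg1} gives $\|p_{j+1}-p_j\|\le1.1R_j$, and hence
\[
\|\tilde c-p_j\|^2\le\big(\tfrac12\|c-p_{j+1}\|+1.05R_j\big)^2\le\|c-p_{j+1}\|^2+3R_j^2.
\]
Since $\rho_{j+1}\le\rho_j$, we conclude that $\Psi_j(P_{j,n_j})\le\Psi_{j+1}(P_{j+1})+3a_j+12r(t_j)$. Together with \eqref{e:stage}, this gives \eqref{e:tele}.
\end{proof}

\begin{teo}\label{t:upper}
In the setting of Problem~\ref{prob}, the following hold:
\begin{enumerate}
\item\label{t:upper1} If $H(t/2)<+\infty$, Algorithm~\ref{alg} returns a solution to \eqref{e:res} after at most
\[
1+4\cdot10^5\,t/\eps+200\,H(t/2)
\]
iterations.
\item\label{t:upper2} For $b=1,2,4,\ldots$, run Algorithm~\ref{alg} with $t=b\eps$ for at most $5\cdot10^5\,b$ iterations, until a point is returned. This procedure solves \eqref{e:res} in at most $4\cdot10^6(1+\Phi_L(\eps))$ iterations in total. In particular, the upper bound in \eqref{e:main} holds.
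\end{enumerate}
\end{teo}

\begin{proof}
\ref{t:upper1}: We have $r(t)<+\infty$, $\Psi_0(P_0)=0$, and $\Psi_j(P_j)\le a_j+4H(t_j)\to0$. Summing \eqref{e:tele} gives
\[
\sum_{j\in\N}n_j\le15\sum_{j\in\N}a_j+60\sum_{j\in\N}r(t_j).
\]
By \eqref{e:aj}, $\sum_ja_j\le22000\,t/\eps$. A singular value $s>t$ exceeds $t_j$ for $\lceil2\log_2(s/t)\rceil\le3\ln(2s/t)$ indices $j$, so $\sum_jr(t_j)\le3H(t/2)$.

Let $m$ be the first index such that $\|L\|\le t_m\le\mu_m$. For $j<m$ we have $r(t_j)\ge1$ or $a_j\ge1$. Hence the number of iterations up to and including the first one of stage $m$ is
\[
1+\sum_{j<m}(n_j+1)\le1+16\sum_{j\in\N}a_j+61\sum_{j\in\N}r(t_j),
\]
which is within the announced bound.

It remains to check that this iteration passes the stopping test. Write $(c,w,\xi)=(c_{m,0},w_{m,0},\xi_{m,0})$. Since $H(t_m)=0$, we have $\Psi_m(P_m)\le a_m$. Thus $\|c-p_m\|\le R_m$ and $\|c-z_m\|\le2R_m$. Moreover, $\|t_m\id-\bS\|\le\sqrt2\,t_m$. The map $c\mapsto w$ in \eqref{e:alg} is therefore $2^{-1/2}$-Lipschitzian, and it fixes $z_m$. Hence
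\[
\|w-z_m\|\le\sqrt2\,R_m\qquad\text{and}\qquad\|\xi\|\le\sqrt2\,(2+\sqrt2)\mu_mR_m.
\]
Using $\mu_mR_m\le\mu_0$ and Proposition~\ref{p:reg}\eqref{p:reg3}, we obtain $\|w\|\le3$ and
\[
\|\xi-\mu_m(w-q_m)\|\le(2+3\sqrt2+5/4)\mu_0\le8\mu_0=\eps.
\]

\ref{t:upper2}: Let $b$ be the first element of the sequence which exceeds $2\Phi_L(\eps)$, so that $b\le\max\{1,4\Phi_L(\eps)\}$. By Proposition~\ref{p:lin}\eqref{p:lin1}, some $t'>0$ satisfies $t'/\eps+H(t')\le b/2$. For $t=b\eps$ we get $t'\le t/2$ and $H(t/2)\le b/2$, so this run succeeds by \ref{t:upper1}. The total number of iterations is at most $10^6\,b$.
\end{proof}

\begin{rem}\label{r:upper}
\begin{enumerate}
\item Theorem~\ref{t:upper} counts activations of the operators. The problems \eqref{e:Psi} and \eqref{e:cert} involve none of $A$, $B$, and $L$. They are convex problems whose data are scalar products of the vectors already computed, and we assume that they are solved exactly. Their size and the memory grow with the number of iterations. We have not optimized the constants and make no claim about running time.

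\item For \eqref{e:opt}, the output has primal-dual gap at most $4\eps$ on $\BB$, by the subgradient inequalities. If only this gap is wanted, one stage suffices and the constants are small. Run \eqref{e:alg} and \eqref{e:cert} with $\mu_0=0$, $\eta_0=\eps$, and $\rho_0^2=2\eps/t$. For $e\in E_0$, the estimate in the proof of Proposition~\ref{p:wit}\eqref{p:wit1} becomes $\scal{\xi_{0,i}}{e}\le t\|d\|^2+\eps$, so $v+E_0\subset P_{0,n}$. As in \eqref{e:stage}, the stage ends within $1+\frac52t/\eps+20H(t)$ iterations, and $p_1$ has gap at most $\eps$ on $\BB$.

\item Split-Douglas-Rachford \cite{BR} with metrics $\tau\id$ and $\sigma\id$, where $\tau\sigma\|L\|^2\le1$, cannot benefit from the spectrum of $L$ in the worst case. Let $e$ be a unit vector. If $\tau\le1/\|L\|$, take $A=\partial(2\eps\|\cdot-e\|)$ and $B=0$. Otherwise $\sigma\le1/\|L\|$, and we take $A=N_{\{0\}}$ and $B^{-1}=\partial(2\eps\|\cdot-e\|)$. Started at $0$, the relevant variable follows a proximal point iteration and moves by at most $2\eps/\|L\|$ per step. The residual is at least $2\eps$ until $e$ is reached. Hence $\|L\|/(2\eps)$ iterations are needed, for every $L$.

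\item Resolvents in metrics perturbed by an operator of rank $r$ are reduced in \cite{WFO} to an $r$-dimensional equation, which is solved anew at each iteration. In Theorem~\ref{t:upper}, the cost of the large singular values is paid once. Cutting-plane methods for inclusions in finite dimensions appear in \cite{NOR,SFJ}. The method of \cite{RN} attains essentially the better of the subgradient and ellipsoid rates. In \eqref{e:Phi}, the two regimes act on different parts of the spectrum in the same run.
\end{enumerate}
\end{rem}

\section{Lower bounds}\label{s:lower}
We prove the lower bounds for the weaker, gap-type error
\begin{equation}\label{e:E}
\E(\bar w)=\sup_{(w,\xi)\in\gra\bM}\frac{\scal{\xi}{\bar w-w}}{1+\|\bar w-w\|}\le\dist(0,\bM\bar w),
\end{equation}
where the inequality follows from monotonicity. A method is \emph{$\eps$-accurate} on a class of instances of Problem~\ref{prob} if its output satisfies $\E(\bar w)\le\eps$ on each of them. Thus \eqref{e:main} will hold for both errors.

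We use two reductions. First, if $s_d>0$, there exist orthonormal families $(e_i)_{i\le d}$ in $\H$ and $(f_i)_{i\le d}$ in $\G$, and numbers $\sigma_1\ge\cdots\ge\sigma_d$, such that
\begin{equation}\label{e:svd}
(\forall i\le d)\quad Le_i=\sigma_if_i\quad\text{and}\quad\sigma_i\ge s_i/2.
\end{equation}
Indeed, choose for each $i\le d$ an $i$-dimensional subspace on which $\|L\cdot\|\ge s_i\|\cdot\|/2$, and take the singular value decomposition of the restriction of $L$ to their sum.

Second, let $\H_0\subset\H$ be finite-dimensional, set $\G_0=L\H_0$ and $\K_0=\H_0\oplus\G_0$, and let $L_0\colon\H_0\to\G_0$ be the restriction of $L$. An instance $(A_0,B_0)$ for $L_0$, with operator $\bM_0$, extends to an instance for $L$. Set $Ax=A_0x+\H_0^\perp$ on $\H_0$ and $B^{-1}u=B_0^{-1}u+\G_0^\perp$ on $\G_0$, with empty values elsewhere. The new resolvents are the old ones composed with the projections onto $\H_0$ and $\G_0$. Moreover, $\bM w=\bM_0w+\K_0^\perp$ on $\K_0$, so $\E$ is unchanged on $\K_0$ and equals $+\infty$ outside. It therefore suffices to construct hard instances for $L_0$.

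We begin with a monotone operator on $\R^k$ whose zero is revealed by short resolvent steps only one digit at a time.

\begin{prop}\label{p:hard}
Let $m_1,\ldots,m_k$ be positive integers. Consider a deterministic procedure which makes $N<\sum_im_i$ queries to a maximally monotone operator $G$ on $\R^k$ and returns $\bar x\in\R^k$. A query is a pair $(z,C)$, where $z\in\R^k$ and $C$ is a diagonal matrix with diagonal entries in $\left]0,1/8\right]$. Its answer is the unique $x$ such that $z\in x+CGx$. Then there exists $G$ such that:
\begin{enumerate}
\item\label{p:hard1} $G$ has a zero $o$ with $|o_i|\le3\cdot16^{m_i-1}$ for every $i$.
\item\label{p:hard2} Some $(x,g)\in\gra G$ satisfies $\|\bar x-x\|_\infty\le3$ and $\scal{g}{\bar x-x}\ge3/8$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: a family of operators.} Let $m=\max_im_i$. For each \emph{level} $a\in\{1,\ldots,m\}$, set
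\[
\ell_a=16^{a-1},\qquad I_a=\menge{i}{m_i\ge a},\qquad\beta_a=-\frac52\sum_{b=2}^a\ell_b^2.
\]
A \emph{configuration} specifies, for each level $a$, a total order on $I_a$ and a vector $\theta^a\in\{-1,0,1\}^k$ with support $I_a$. Set $o^m=0$ and $o^{a-1}=o^a+\ell_a\theta^a$. The \emph{pieces} of level $a$ are the convex functions
\[
\phi_{a,0}(x)=\beta_a+2\ell_a\|x-o^a\|_\infty,\qquad
\phi_{a,i}(x)=\beta_a+3\ell_a^2-\ell_a\theta^a_i(x_i-o^a_i)\quad(i\in I_a).
\]
Level $1$ has one more piece, the constant $2$. Every piece $\phi_\alpha$ of level $a$ satisfies
\begin{equation}\label{e:lip}
\phi_\alpha(x)\le\beta_a+2\ell_a^2+2\ell_a\|x-o^{a-1}\|_\infty,\quad\text{with equality at }x=o^{a-1}.
\end{equation}
Let $\Lambda$ be the skew matrix indexed by the pieces such that
\[
\Lambda_{(a,i),(a,j)}=-\Lambda_{(a,j),(a,i)}=\ell_a^2/8\quad\text{if $i$ comes after $j$ in $I_a$,}
\]
all other entries being zero. For a probability vector $p$ on the pieces, set $\psi_\alpha(x,p)=\phi_\alpha(x)-(\Lambda p)_\alpha$.

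Given a non-empty set $\I$ of pieces, we say that $g\in G_\I x$ if there exists a probability vector $p$, supported on the maximizers of $\alpha\mapsto\psi_\alpha(x,p)$ over $\I$, such that $g\in\sum_\alpha p_\alpha\partial\phi_\alpha(x)$. For two such triples $(x,g,p)$ and $(x',g',p')$, convexity and the maximizing property give
\[
\scal{g-g'}{x-x'}\ge\scal{p-p'}{\phi(x)-\phi(x')}\ge\scal{p-p'}{\Lambda(p-p')}=0.
\]
Hence $G_\I$ is monotone.

For any continuous map $p\mapsto x(p)$ on the simplex over $\I$, there exists $p$ supported on the maximizers of $\psi_\alpha(x(p),p)$ over $\I$. Indeed, this is a variational inequality for a continuous map on a compact convex set, and it has a solution by \cite{HS}. Taking $x(p)$ constant shows that $G_\I$ has full domain. Taking for $x(p)$ the minimizer of $\sum_\alpha p_\alpha\phi_\alpha+\|\cdot-z\|^2_{C^{-1}}/2$ shows that $z\in x+CG_\I x$ has a solution for every $z$ and every positive diagonal $C$. By Minty's theorem, $G_\I$ is maximally monotone. We let $G$ be the operator associated with the set of all pieces.

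We record that, for every $p$ and every piece $\alpha$ of a level $b>a$,
\begin{equation}\label{e:coarse}
\|x-o^a\|_\infty<3\ell_a\quad\Rightarrow\quad\psi_\alpha(x,p)<\beta_a.
\end{equation}
Indeed, induction on $b$ gives $\|x-o^{b-1}\|_\infty<3\ell_{b-1}$. Then \eqref{e:lip} yields $\psi_\alpha(x,p)<\beta_b+(2+\frac38+\frac18)\ell_b^2=\beta_{b-1}\le\beta_a$.

\emph{Step 2: answering the queries.} We build the configuration while the procedure runs, fixing one sign per query. Given a query $(z,C)$, let $a$ be the largest level which still has a free sign. Then $o^a$ is already determined, and we set $\zeta=(z-o^a)/\ell_a$. Among the free indices of $I_a$, choose $i$ maximizing $|\zeta_i|$. Place it next in the order of $I_a$, and fix $\theta=\theta^a_i$ so that $\theta\zeta_i\le0$.

Let $\I$ consist of the pieces of the levels larger than $a$, of $\phi_{a,0}$, and of the pieces $\phi_{a,j}$ whose sign is now fixed. The operator $G_\I$ is determined. We answer with the solution $x$ to $z\in x+CG_\I x$. Let $p$ be an associated probability vector, and set
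\[
\nu=\max_{\alpha\in\I}\psi_\alpha(x,p)\qquad\text{and}\qquad y=(x-o^a)/\ell_a.
\]
We claim that $\psi_\alpha(x,p)\le\nu$ for every $\alpha\notin\I$, however the configuration is completed. It follows that $x$ is also the correct answer for $G$.

We first show that $\psi_{a,j}(x,p)\le\nu$ for every index $j\in I_a$ which is still free, and that
\begin{equation}\label{e:nu}
\nu\ge\beta_a+\omega\ell_a^2,\quad\text{where}\quad\omega=\max\{2\|y\|_\infty,23/8\}.
\end{equation}
We always have $\nu\ge\phi_{a,0}(x)=\beta_a+2\ell_a^2\|y\|_\infty$. Moreover, with $\pi=\sum_{l\in I_a}p_{a,l}\in[0,1]$,
\begin{equation}\label{e:free}
\psi_{a,j}(x,p)\le\beta_a+\ell_a^2(3+|y_j|-\pi/8).
\end{equation}
Both assertions follow if $\|y\|_\infty\ge3$.

Suppose that $\|y\|_\infty<3$. By \eqref{e:coarse}, $p$ is supported on level $a$. Hence there exists $h\in2p_{a,0}\,\partial\|\cdot\|_\infty(y)$ such that
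\[
\zeta_i=y_i+C_{ii}(h_i-p_{a,i}\theta)\qquad\text{and}\qquad\zeta_j=y_j+C_{jj}h_j\quad\text{for every free }j.
\]
For every $l$ we have $h_ly_l\ge0$, and $h_l\ne0$ implies $|y_l|=\|y\|_\infty$. Thus every free $j$ satisfies $|y_j|\le|\zeta_j|\le|\zeta_i|$, and so
\[
|y_j|\le\delta:=\min\{|\zeta_i|,\|y\|_\infty\}.
\]
If $\theta h_i\ge0$, then $-\theta y_i\ge|\zeta_i|-p_{a,i}/8$. If $\theta h_i<0$, then $-\theta y_i=\|y\|_\infty$. In both cases,
\[
\nu\ge\psi_{a,i}(x,p)=\beta_a+\ell_a^2\Big(3-\theta y_i-\frac{\pi-p_{a,i}}8\Big)\ge\beta_a+\ell_a^2\Big(3+\delta-\frac\pi8\Big).
\]
Together with \eqref{e:free}, this proves both assertions.

Now let $\alpha$ be a piece of a level $b<a$. Then $(\Lambda p)_\alpha=0$, $\|o^{b-1}-o^a\|_\infty\le\frac{16}{15}\ell_a$, and $\beta_b+2\ell_b^2\le\beta_a+\frac52\cdot\frac{256}{255}\ell_a^2$. By \eqref{e:lip} and \eqref{e:nu},
\[
\psi_\alpha(x,p)\le\beta_a+\ell_a^2\Big(2.65+\frac{\|y\|_\infty}8\Big)\le\beta_a+\ell_a^2\Big(\frac{15}{16}\omega+\frac1{16}\omega\Big)\le\nu.
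\]
Finally, if $a=1$, the constant piece is at most $\nu$ by \eqref{e:nu}. The claim is proved.

\emph{Step 3: the output.} Since $N<\sum_im_i=\sum_a\#I_a$, some sign $\theta^1_i$ is still free when $\bar x$ is returned. Complete the rest of the configuration arbitrarily, and then choose $\theta^1_i$ so that $\phi_{1,i}(\bar x)\ge3$. Set $o=o^0$ and let $p$ be concentrated on the constant piece, so that $\Lambda p=0$. At $o$, the pieces of level $1$ equal $2$ by \eqref{e:lip}, and the others are negative by \eqref{e:coarse}. Hence $0\in Go$. Since $|o_j|\le\ell_1+\cdots+\ell_{m_j}$ for every $j$, \ref{p:hard1} holds.

Next, let $(x,g)\in\gra G$, with probability vector $p$. Since $\scal{p}{\Lambda p}=0$,
\[
\scal{g}{x-o}\ge\scal{p}{\phi(x)}-2=\max_\alpha\psi_\alpha(x,p)-2\ge\max\big\{\phi_{1,i}(x)-\tfrac18,\phi_{1,0}(x)\big\}-2.
\]
If $\|\bar x-o\|_\infty\le6$, take $x=(\bar x+o)/2$ and any $g\in Gx$. Then $\phi_{1,i}(x)\ge5/2$, so $\scal{g}{\bar x-x}=\scal{g}{x-o}\ge3/8$. Otherwise, take $x\in[o,\bar x]$ with $\|\bar x-x\|_\infty=3$, and set $D=\|x-o\|_\infty>3$. Then $\scal{g}{x-o}\ge2(D-1)-2\ge2D/3$, so $\scal{g}{\bar x-x}\ge2$. This proves \ref{p:hard2}.
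\end{proof}

Proposition~\ref{p:hard} will be applied to pairs of singular directions. The largest singular value requires a separate argument.

\begin{prop}\label{p:one}
If a method with $N$ evaluations is $\eps$-accurate on all instances of Problem~\ref{prob}, then $s_1\le16\cdot9^{N+1}\eps$.
\end{prop}

\begin{proof}
By the reductions above, we may take $\H=\G=\R$ and $L=\sigma\ge s_1/2$. Consider nested squares $S_0=[-\frac12,\frac12]^2\supset\cdots\supset S_{N+1}$, where $S_n$ is one of the four corner squares of $S_{n-1}$ with a third of its side. Let $\Gamma^-$ be the polygonal line through the upper left corners of $S_0,\ldots,S_{N+1}$ and then the lower right corners of $S_{N+1},\ldots,S_0$, extended by two rays of slope $-1$. Define $\Gamma^+$ in the same way with the other corners and slope $1$. Then
\[
Ax=\menge{-\sigma u}{(x,u)\in\Gamma^-}\qquad\text{and}\qquad B^{-1}u=\menge{\sigma x}{(x,u)\in\Gamma^+}
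\]
are maximally monotone. If $\hat w$ is the center of $S_{N+1}$, then $(\sigma\id+\bS)(w-\hat w)\in\bM w$ for every $w\in S_{N+1}$. In particular, $\hat w\in\BB$ is a zero of $\bM$.

A query asks for the intersection of $\Gamma^-$ with a line of positive slope, or of $\Gamma^+$ with a line of negative slope. The line of the $n$th query misses one of the corner squares of $S_{n-1}$, which we choose as $S_n$. The answer then depends only on $S_0,\ldots,S_n$.

Let $h=3^{-N-1}/2$. Once $\bar w$ is returned, choose $S_{N+1}$ so that $\|\bar w-\hat w\|\ge2h$. The point $w\in[\hat w,\bar w]$ at distance $h$ from $\hat w$ lies in $S_{N+1}$, and it yields
\[
\eps\ge\E(\bar w)\ge\frac{\sigma h\|\bar w-w\|}{1+\|\bar w-w\|}\ge\frac{\sigma h^2}2\ge\frac{s_1}{16\cdot9^{N+1}}.\qedhere
\]
\end{proof}

\begin{teo}\label{t:lower}
If a method with $N$ evaluations is $\eps$-accurate on all instances of Problem~\ref{prob}, then $\Phi_L(\eps)\le900(N+1)$. In particular, the lower bound in \eqref{e:main} holds.
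\end{teo}

\begin{proof}
Set $\eta=6\eps$, $t=144(N+1)\eta$, and
\[
k=\min\big\{N+1,\#\menge{i}{s_{2i}>t}\big\},\qquad m_i=\lceil\log_{256}(s_{2i}/t)\rceil\quad(1\le i\le k).
\]
We claim that
\begin{equation}\label{e:claim}
N\ge m_1+\cdots+m_k.
\end{equation}
Suppose not, so that $k\ge1$. By \eqref{e:svd} with $d=2k$, we may assume that $(e_i)_{i\le2k}$ and $(f_i)_{i\le2k}$ are bases of $\H$ and $\G$. Define skew linear operators $W$ on $\H$ and $B$ on $\G$ by
\[
We_{2i}=\sigma_{2i}e_{2i-1},\quad We_{2i-1}=-\sigma_{2i}e_{2i},\quad
Bf_{2i}=-\frac{f_{2i-1}}{\sigma_{2i-1}},\quad Bf_{2i-1}=\frac{f_{2i}}{\sigma_{2i-1}}.
\]
Then $L^*BL=-W$ and $\|BL\|\le1$. Set $\alpha_i=\sqrt{\sigma_{2i}/(4\eta)}$ and $E\colon\H\to\R^k\colon x\mapsto(\alpha_i\scal{x}{e_{2i}})_{i\le k}$. For a maximally monotone operator $G$ on $\R^k$, consider the monotone operator
\[
A=W+\eta E^*GE.
\]

The inclusion $z\in x+\gamma Ax$ means that $x=(\id+\gamma W)^{-1}(z-\gamma\eta E^*g)$ for some $g\in G(Ex)$. Applying $E$, we see that it is solved by finding $(y,g)\in\gra G$ such that $E(\id+\gamma W)^{-1}z=y+Cg$, where
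\[
C=\gamma\eta E(\id+\gamma W)^{-1}E^*=\operatorname{diag}\Big(\frac{\gamma\sigma_{2i}}{4(1+\gamma^2\sigma_{2i}^2)}\Big)_{i\le k}.
\]
These entries lie in $\left]0,1/8\right]$ for every $\gamma>0$. Hence $A$ is maximally monotone, and each of its resolvents is evaluated by one query of the kind allowed in Proposition~\ref{p:hard}. The resolvents of $B^{-1}$ do not depend on $G$.

If the method returns $\bar w=(\bar x,\bar u)$, we regard $E\bar x$ as the output of a procedure querying $G$. Proposition~\ref{p:hard} provides $G$, a zero $o$ of $G$, and $(y,g)\in\gra G$ such that $\|E\bar x-y\|_\infty\le3$ and $\scal{g}{E\bar x-y}\ge3/8$.

For $v\in\R^k$, set $x_v=\sum_i(v_i/\alpha_i)e_{2i}$ and $\Gamma v=(x_v,BLx_v)$, so that $Ex_v=v$. Since $\alpha_i^2\ge s_{2i}/(8\eta)\ge18k\cdot256^{m_i-1}$, we have $\|\Gamma v\|\le1$ whenever $|v_i|\le3\cdot16^{m_i-1}$ for all $i$. Furthermore,
\[
\bM(x,u)=\bm W(x,u)+\big(\eta E^*G(Ex)\times\{0\}\big),\quad\text{where}\quad\bm W(x,u)=(Wx+L^*u,B^{-1}u-Lx).
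\]
The operator $\bm W$ is skew and $\bm W\Gamma=0$. Thus $\Gamma o\in\BB$ is a zero of $\bM$, and $(A,B)$ is an instance of Problem~\ref{prob}. Set $w=\bar w-\Gamma(E\bar x-y)$. Then $\|\bar w-w\|\le1$, the vector $\xi=\bm Ww+(\eta E^*g,0)$ belongs to $\bM w$, and
\[
\scal{\xi}{\bar w-w}=\eta\scal{g}{E\bar x-y}\ge3\eta/8.
\]
Hence $\E(\bar w)\ge3\eta/16>\eps$. This contradiction proves \eqref{e:claim}.

By \eqref{e:claim}, $k\le N$, so $k$ is the number of all indices with $s_{2i}>t$. Therefore,
\[
\sum_{j\ge2}\ln^+\frac{s_j}t\le2\sum_{i=1}^k\ln\frac{s_{2i}}t\le2N\ln256\le12N.
\]
Proposition~\ref{p:one} gives $\ln^+(s_1/t)\le3(N+1)$. By Proposition~\ref{p:lin}\eqref{p:lin1}, we conclude that $\Phi_L(\eps)\le t/\eps+H(t)\le(864+12+3)(N+1)$.
\end{proof}

The operators in this proof are not subdifferentials. For \eqref{e:opt} we have the following bound, based on a chain of constraints split between two functions as in \cite{woodworth}.

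\begin{prop}\label{p:convex}
Suppose that a method with $N$ evaluations is $\eps$-accurate on the instances of Problem~\ref{prob} in which $A$ and $B$ are subdifferentials. Then $s_{4N+6}\le(4N+8)\eps$. Consequently,
\begin{equation}\label{e:cvx}
\Phi_L(\eps)\le(4N+8)\big(1+\ln^+(\|L\|/\eps)\big).
\end{equation}
\end{prop}

\begin{proof}
Set $d=2N+3$, assume that $s_{2d}>0$, and apply \eqref{e:svd} with $2d$ vectors. Let $\sigma=\sigma_d\ge s_{2d}/2$. For $i\le d$, the span of $e_i$ and $e_{d+i}$ contains a unit vector whose image has norm $\sigma$. These vectors are orthogonal, and so are their images. Since the second reduction preserves subdifferentials, we may take $\H=\G=\R^d$ and $L=\sigma\id$.

Let $2m\in\{N+1,N+2\}$ and $b=1/\sqrt{2m}$. For orthonormal vectors $v_1,\ldots,v_{2m}$, define
\begin{align*}
V_1&=\menge{x}{\scal{x}{v_1}=b\ \text{ and }\ \scal{x}{v_{2i}-v_{2i+1}}=0\ \text{ for }1\le i<m},\\
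V_2&=\menge{x}{\scal{x}{v_{2i-1}-v_{2i}}=0\ \text{ for }1\le i\le m},
\end{align*}
and set $A=N_{V_1}$ and $B=N_{V_2}$. Then $(b\sum_jv_j,0)\in\BB$ is a zero of $\bM$. The resolvents of $A$ and $B^{-1}$ are the projections onto $V_1$ and $V_2^\perp$. At a point orthogonal to $v_n,\ldots,v_{2m}$, they depend only on that point and on $v_1,\ldots,v_n$.

After the $n$th query, choose $v_n$ orthogonal to the query points so far and to $v_1,\ldots,v_{n-1}$. Once $\bar w=(\bar x,\bar u)$ is returned, choose the remaining vectors in the same way, and also orthogonal to $\bar x$. This is possible since $d>2N+2$, and all the answers are consistent.

If $\bar w\notin V_1\times V_2^\perp$, then $\E(\bar w)=+\infty$. Otherwise, the unit vector $u=b\sum_i(v_{2i-1}-v_{2i})\in V_2^\perp$ satisfies $\scal{\bar x}{u}=b^2$, because $\scal{\bar x}{v_{2m}}=0$. Taking $w=(\bar x,\bar u+u)$ and $\xi=\bS w\in\bM w$ in \eqref{e:E}, we obtain
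\[
\eps\ge\sigma b^2/2\ge s_{4N+6}/(4N+8).
\]
Finally, \eqref{e:cvx} follows from Proposition~\ref{p:lin}\eqref{p:lin1} with $t=(4N+8)\eps$.
\end{proof}

\section{Rates and examples}\label{s:ex}
We write $\asymp$ for equality up to positive constant factors, as $k\to+\infty$ or $\eps\to0$.

\begin{cor}\label{c:rates}
In the setting of Problem~\ref{prob}, the following hold:
\begin{enumerate}
\item\label{c:1} $\mathsf N_L(\eps)=o(1/\eps)$ if and only if $L$ is compact.
\item\label{c:2} If $s_k\asymp k^{-\alpha}$ for some $\alpha>0$, then $\mathsf N_L(\eps)\asymp\eps^{-1/(1+\alpha)}$.
\item\label{c:3} If $\ln(1/s_k)\asymp k^\beta$ for some $\beta>0$, then $\mathsf N_L(\eps)\asymp(\ln(1/\eps))^{1+1/\beta}$.
\item\label{c:4} If $p\ge1$ and $\|L\|_p=(\sum_ks_k^p)^{1/p}<+\infty$, then $\Phi_L(\eps)\le2(\|L\|_p/\eps)^{p/(1+p)}$.
\end{enumerate}
Assertions \ref{c:1} and \ref{c:2} remain true if $A$ and $B$ are restricted to be subdifferentials.
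\end{cor}

\begin{proof}
We use \eqref{e:main} and Proposition~\ref{p:lin}\eqref{p:lin1}.

\ref{c:1}: Set $s_\infty=\inf_ks_k$, which vanishes exactly when $L$ is compact. The function $H$ is infinite on $\left]0,s_\infty\right[$ and finite on $\left]s_\infty,+\infty\right[$. Hence $\eps\Phi_L(\eps)\to s_\infty$.

\ref{c:2}: As $t\to0$, $r(t)\asymp t^{-1/\alpha}$ and thus $H(t)\asymp t^{-1/\alpha}$. The two terms balance at $t=\eps^{\alpha/(1+\alpha)}$.

\ref{c:3}: Here $H(t)\asymp(\ln(1/t))^{1+1/\beta}$ as $t\to0$, and $\min\{\eps^{-1/2},H(\sqrt\eps)\}\le\Phi_L(\eps)\le1+H(\eps)$.

\ref{c:4}: We have $H(t)\le(\|L\|_p/t)^p$. Take $t^{1+p}=\eps\|L\|_p^p$.

For subdifferentials, the lower bounds in \ref{c:1} and \ref{c:2} follow from Proposition~\ref{p:convex}.
\end{proof}

\begin{ejem}
The following bounds apply to \eqref{e:opt} for arbitrary proper lower semicontinuous convex functions $f$ and $g$, accessed through their proximity operators, provided that there is a Kuhn-Tucker point in $\BB$.
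\begin{enumerate}
\item The integration operator on $L^2(0,1)$ has $s_k=2/((2k-1)\pi)$. The optimal residual after $N$ evaluations is of order $1/N^2$.
\item The inverse of the Dirichlet Laplacian on a smooth bounded domain of $\R^d$, which appears in optimal control, has $s_k\asymp k^{-2/d}$. The optimal residual is of order $N^{-1-2/d}$.
\item A Gaussian blur on the two-dimensional torus has singular values $e^{-c|n|^2}$, $n\in\mathbb Z^2$. Hence $\ln(1/s_k)\asymp k$, and $O(\ln^2(1/\eps))$ iterations suffice.
\end{enumerate}
Compressions to subspaces do not increase singular values. The upper bounds therefore hold uniformly over all discretizations obtained by orthogonal projection.
\end{ejem}

\begin{rem}\label{r:final}
\begin{enumerate}
\item Corollary~\ref{c:rates}\eqref{c:4} gives the same order as the number of matrix-vector products in \cite[Theorem~1.5]{KOS}. By Theorem~\ref{t:upper}, that order also bounds the number of resolvent evaluations, for set-valued operators known only through their resolvents and for the residual \eqref{e:res}. For linear equations, the benefit of decaying or outlying eigenvalues is a classical property of the conjugate gradient method \cite{AL}. Estimate \eqref{e:main} identifies how much of it survives for arbitrary monotone $A$ and $B$.

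\item Suppose that $J_{\gamma\varUpsilon A}$ and $J_{\gamma\Sigma B^{-1}}$ are available for non-standard metrics $\varUpsilon$ and $\Sigma$, as in \cite{BR}. The substitution $(x,u)=(\varUpsilon^{1/2}x',\Sigma^{1/2}u')$ gives \eqref{e:main}, in the corresponding norms, with $\Sigma^{1/2}L\varUpsilon^{1/2}$ in place of $L$. The norm of this operator governs the step-size condition in \cite{BR}, whereas the optimal complexity depends on all its singular values.

\item Two questions remain open. Our lower bounds concern deterministic methods, and we do not know whether randomization helps. For subdifferentials and a general $L$, \eqref{e:cvx} shows that Theorem~\ref{t:upper} is optimal up to a logarithmic factor, and we do not know whether this factor can always be removed.
\end{enumerate}
\end{rem}

\end{document}
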